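\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Probit in Place of Ising: Small-Noise Limits and Sample\\
Thresholds for FREESIA under Sign-Ambiguous Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FREESIA filter transports Gaussian noise to a posterior in $T$ steps. Each
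step linearizes the observation map and corrects the result with $N$ importance
samples. We determine what the filter computes, and what its asymptotic
exactness costs, for coordinatewise observations $y=|x|+\sigma\eta$ in $\R^d$
with small noise. Fix $y$ with positive entries and let $\sigma\to0$. For a
Gaussian forecast surrogate, Bayes' rule gives the signs of $x$ an Ising law. We
prove that FREESIA gives them an explicit multivariate probit law if $T\ge2$ and
$\limsup\sigma^2\log N<2\min_i y_i^2$. The worst-case sample threshold for weak
convergence to the posterior is $\exp((2+o(1))\|y\|^2/\sigma^2)$. Above it,
$T\to\infty$ suffices for every mixture surrogate. Below it, there is a Gaussian
surrogate for which no number of steps suffices. For a pairwise-correlated
covariance, bounded component means, typical data, $T\ge3$ and small fixed
noise, the Wasserstein error is at least $c\sqrt d$ unless
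$N>\exp(cd/\sigma^2)$. For Gaussian surrogates and fixed $T$, the need for
exponentially many samples extends to regular non-injective piecewise analytic
maps of $\R^d$. Finally, in a scalar example with a Gaussian surrogate, the
small-noise filter with $M$ members loses a mode after $(1+o(1))\log_2\log M$
cycles, while exact sampling of the same surrogate posterior keeps both modes
for $e^{cM}$ cycles.
\end{abstract}

\section{Introduction}

A sensor that reports a magnitude without a sign produces a posterior with
several modes. When the sensor is accurate, the modes are easy to locate, and
the difficult part of the analysis step is to weight them. These weights come
from the forecast, and in particular from its correlations.

Training-free generative filters aim to represent such posteriors
\citep{bao2024,transue2025}. FREESIA, introduced by \citet{ni2026}, fits a
Gaussian-mixture surrogate to the forecast ensemble and integrates a flow toward
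the surrogate posterior. It estimates each velocity from $N$ draws of a locally
linearized proposal, a device familiar from particle filtering
\citep{doucet2000}, and reweights the draws by a likelihood ratio. For bounded
observation maps and a regular flow, Ni et al.\ bound the Wasserstein distance
to the surrogate posterior by $C_\delta N^{-\delta/(1+\delta)}+C_2T^{-1}$. The
constants and the admissible $\delta$ depend on the noise level. Their
non-injective experiments use the maps $|x-0.4|$, $|\arctan x|$ and
$|\arctan(10x)|$, with noise levels $0.05$ to $0.1$ and $N=5$ or $10$. This
raises two questions. Can the guarantee be improved to cover small noise with
few samples? If it cannot, which distribution does the filter return?

Much is known about a single importance-sampling estimate. It degenerates in
high dimension and at small noise \citep{snyder2008,agapiou2017}. When the log
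weight concentrates, it needs about $e^{\mathrm{KL}}$ samples
\citep{chatterjee2018}. A Laplace proposal is robust to small noise when there
is one dominant mode \citep{schillings2020}. For a fixed target, recent work
bounds the bias under unbounded weights \citep{deligiannidis2024} and the error
of diffusion samplers with Monte Carlo drift \citep{wang2026}. These results do
not identify the output of FREESIA. The flow linearizes again at every step, so
it reaches modes that its first proposal misses. In symmetric cases its output
is even correct with $N=1$.

Errors in the mode weights of guided diffusions and flows are studied by
\citet{burns2026} and \citet{xu2026}. Our subject is a sampler that includes an
exact correction. We identify its limit law and the sample size at which the
correction takes effect. The two laws that appear are classical. The signs of a
Gaussian vector given its absolute values form an Ising model; see
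\citet{lupu2016} for the free field. The unconditioned signs form a multivariate
probit model, also called the dichotomized Gaussian. \citet{cox2002} compare the
two families.

Our main contributions are:
\begin{itemize}
\item For $h(x)=|x|$ and $\sigma\to0$, we show that the correction sees exactly
the modes in a weighted Hamming ball of radius $\frac12\sigma^2\log N$, away
from critical radii. When that ball is a single point and the surrogate is
Gaussian, the output signs follow an explicit probit law
(Theorems~\ref{thm:velocity} and~\ref{thm:probit}).
\item For the same map, we find the worst-case sample threshold for weak
convergence, including the constant in the exponent. The lower bound allows
arbitrarily many steps. We also prove a lower bound $\exp(cd/\sigma^2)$ at small
fixed noise, for typical data, a pairwise-correlated covariance and any number
of components with bounded means (Theorems~\ref{thm:sharp} and~\ref{thm:dim}).
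\item For Gaussian surrogates, we show that the obstruction is present for every
regular non-injective piecewise analytic map of $\R^d$, when $\sigma\to0$ at
fixed $T$. We also give a scalar example in which repeated cycles destroy a mode
in doubly logarithmic time (Theorems~\ref{thm:general} and~\ref{thm:cycles}).
\end{itemize}

\noindent Section~2 describes the update. Section~3 derives its small-noise
limit, and Section~4 gives the sample thresholds. Section~5 works out three
examples and Section~6 concludes. All proofs are in Appendix~A.

\section{Problem Formulation}

This section recalls one analysis step of FREESIA
\citep[Algorithm~1]{ni2026}. The forecast surrogate is
\[
\widetilde p^f=\frac1M\sum_{j=1}^M\cN(\mu_j,\beta\Sigma),
\qquad \beta=1-\gamma^2,\quad 0\le\gamma<1,\quad\Sigma\succ0 .
\]
The filter computes $\mu_j$ and $\Sigma$ from its ensemble, and we treat them as
inputs. A \emph{Gaussian surrogate} is the case $\gamma=0$, in which every
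$\mu_j$ equals the ensemble mean $\mu$. The observation is $y=h(x)+\sigma\eta$
with $\eta\sim\cN(0,I)$, and $\widetilde p^a$ is the posterior under the prior
$\widetilde p^f$. We measure errors against $\widetilde p^a$, so the quality of
the surrogate plays no role. Except in Theorem~\ref{thm:general},
$h(x)=(|x_1|,\dots,|x_d|)$.

At flow time $t<1$ and state $z$, put $s=t/(1-t)$ and $w=z/(1-t)$. Before
conditioning on $y$, the endpoint of the flow has law
$\sum_jr_j\cN(m_j,\Sigma_t)$, where
\begin{equation}\label{eq:bridge}
m_j=\frac{\mu_j+\beta sw}{1+\beta s^2},\qquad
\Sigma_t=\frac{\beta\Sigma}{1+\beta s^2},\qquad
r_j\propto\cN\bigl(w;s\mu_j,(1+\beta s^2)\Sigma\bigr).
\end{equation}
Let $\eps^j=\sgn(m_j)\in\{\pm1\}^d$. We set $\sgn0=1$, which selects the right
derivative at a kink. The linearization of $h$ at $m_j$ is
$x\mapsto\eps^j\odot x$, where $\odot$ is the coordinatewise product. Write
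$x^\eps=\eps\odot y$. The proposal and the likelihood ratio are
\begin{equation}\label{eq:proposal}
q(j,x)\propto r_j\,\cN(x;m_j,\Sigma_t)\,\cN(x;x^{\eps^j},\sigma^2I),
\qquad
g(j,x)=\exp\Bigl(\frac1{\sigma^2}\sum_iy_i(|x_i|-\eps^j_ix_i)\Bigr).
\end{equation}

Start from $z_0\sim\cN(0,\Sigma)$, and put $t_n=n/T$ and $s_n=n/(T-n)$. At step
$n$, draw fresh independent pairs $(J_a,X_a)$, $a=1,\dots,N$, from the proposal
at $(t_n,z_n)$. With weights $\omega_a\propto g(J_a,X_a)$ that sum to one, set
\begin{equation}\label{eq:euler}
\widehat x_n=\sum_a\omega_aX_a,\qquad
z_{n+1}=z_n+\frac{\widehat x_n-z_n}{T-n}.
\end{equation}
The output is $z_T=\widehat x_{T-1}$, and $\widehat p$ denotes its law.

Unless stated otherwise, the surrogate and $y\in(0,\infty)^d$ are fixed,
$\sigma\to0$, and $N$ and $T$ may depend on $\sigma$. The posterior then
converges to a law $\pi$ on the root set $\mathcal R=\{x^\eps\}$, with masses
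$\pi(\eps)\propto\widetilde p^f(x^\eps)$. For a Gaussian surrogate this is the
Ising model
\begin{equation}\label{eq:ising}
\pi(\eps)\propto\exp\Bigl(-\sum_{i<k}y_iy_k(\Sigma^{-1})_{ik}\,\eps_i\eps_k
+\sum_iy_i(\Sigma^{-1}\mu)_i\,\eps_i\Bigr).
\end{equation}
We write $\Phi$ for the standard normal distribution function,
$\bar\Phi=1-\Phi$, and $\one=(1,\dots,1)$.

\section{The Small-Noise Posterior Flow}

This section first describes one corrected velocity and then the output of the
whole flow.

\subsection{Modes Visible to the Correction}

At zero noise, the exact conditional law of the label and the root is
$\pi_{t,z}(j,\eps)\propto r_j\cN(x^\eps;m_j,\Sigma_t)$. Define
\[
D_j(\eps)=\sum_{i:\,\eps_i\ne\eps^j_i}y_i^2,
\qquad
\bar x_\rho(t,z)=\E_{\pi_{t,z}}\bigl[x^\eps\mid D_j(\eps)<\rho\bigr].
\]

\begin{theorem}\label{thm:velocity}
Suppose $\sigma^2\log N\to2\rho$, where $\rho\in(0,\infty]$ is not the sum of a
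subset of $y_1^2,\dots,y_d^2$. Then the endpoint estimate $\widehat x$ at
$(t,z)$ satisfies $\E\|\widehat x-\bar x_\rho(t,z)\|\to0$, uniformly on compact
subsets of $[0,1)\times\R^d$.
\end{theorem}

The proof, in Appendix~\ref{app:velocity}, applies the truncation idea of
\citet{chatterjee2018} to each mode separately. A mode outside the ball is
ignored even when it carries almost all of the conditional posterior mass.

\subsection{The Probit Limit}

For $u\in\R$, $v>0$ and $T\ge2$, define
\begin{equation}\label{eq:theta}
\theta_T(u,v)=\sgn(u)\min_{1\le n<T}\Bigl(\frac{|u|}{\beta s_n}+vs_n\Bigr),
\qquad
\theta_\infty(u,v)=2\sgn(u)\sqrt{|u|v/\beta}.
\end{equation}

\begin{theorem}\label{thm:probit}
Suppose $\limsup\sigma^2\log N<2\min_iy_i^2$ and
$T\to T_*\in\{2,3,\dots,\infty\}$. For every surrogate, every $\eps$ and every
$\delta>0$,
\begin{equation}\label{eq:sandwich}
\liminf_{\sigma\to0}\P(\|z_T-x^\eps\|\le\delta)\ \ge\
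\P\bigl(\eps_i\,[z_{0,i}+\theta_{T_*}(\mu_{j,i},y_i)]>0
\text{ for all }i,j\bigr).
\end{equation}
For a Gaussian surrogate and every $i$,
\begin{equation}\label{eq:probit}
z_{T,i}-y_i\sgn\bigl(z_{0,i}+\theta_{T_*}(\mu_i,y_i)\bigr)\longrightarrow0
\quad\text{in probability}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:probit}. To see where $\theta$ comes from,
take a Gaussian surrogate with $\mu_i>0$. The particle heads for the positive
root, so $w_i=z_{0,i}+sy_i$. By Eq.~\ref{eq:bridge}, it changes branch when
$\mu_i+sz_{0,i}+s^2y_i$ becomes negative. This happens at some grid point
precisely when $z_{0,i}<-\theta_T(\mu_i,y_i)$.

In Eq.~\ref{eq:probit} the transport acts on each coordinate separately, and the
covariance enters only through the source draw. If $\mu=0$ and $T\to\infty$, the
output signs are those of a prior draw, whatever the data. The proof does not
use the label probabilities. It therefore also covers the diagonal-evidence
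variant used in the high-dimensional experiments of \citet{ni2026}.

\section{Theoretical Analysis of the Sample Size}

This section determines how many samples are needed to recover the posterior.

\begin{theorem}\label{thm:sharp}
Fix $d\ge1$ and $y\in(0,\infty)^d$.
\begin{enumerate}
\item[(a)] If $\liminf\sigma^2\log N>2\|y\|^2$ and $T\to\infty$, then
$\widehat p\to\pi$ weakly for every surrogate.
\item[(b)] There are a Gaussian surrogate and $\delta<\min_iy_i$ with the
following property. If $\limsup\sigma^2\log N<2\|y\|^2$, then for every choice
of $T=T(\sigma)\ge2$,
\[
\liminf_{\sigma\to0}\P(\|z_T-y\|\le\delta)\ge\pi(\one)+\tfrac15,
\qquad
\liminf_{\sigma\to0}W_1(\widehat p,\widetilde p^a)\ge\tfrac15\min_iy_i .
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Corollary.}
Fix $\alpha>0$. If a bound
$W_1(\widehat p,\widetilde p^a)\le C_1(\sigma)N^{-\alpha}+C_2(\sigma)T^{-1}$
holds for all $N$ and $T$ in the example of part (b), then
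$C_1(\sigma)\ge\exp((2\alpha\|y\|^2-o(1))/\sigma^2)$.

\medskip
The corollary follows by taking $T\gg C_2(\sigma)$. For comparison, plain
importance resampling from $\widetilde p^f$ has normalized weights with second
moment $O(\sigma^{-d})$, so it is consistent once $N\gg\sigma^{-d}$. In this
example, adapting the proposal to the observation replaces a polynomial cost by
an exponential one.

The example in part (b) has strong correlations. The next result uses a
localized covariance with condition number three. It holds at fixed noise, in
every even dimension, and for every mixture parameter $\gamma$.

\begin{theorem}\label{thm:dim}
For every $\gamma\in[0,1)$ and $R_0<\infty$ there are $c,\sigma_0>0$ with the
following property. Let $d$ be even, and let $\Sigma$ be block diagonal with
blocks $\bigl(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\bigr)$. Let $M$
be arbitrary and $\mu_j\in[-R_0,R_0]^d$. Draw $y=|X|+\sigma\eta$ with
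$X\sim\widetilde p^f$. If $\sigma\le\sigma_0$, $T\ge3$ and
$N\le\exp(cd/\sigma^2)$, then
\[
\E_y\,W_1(\widehat p,\widetilde p^a)\ge c\sqrt d .
\]
\end{theorem}

The obstruction does not come from the kink of $|x|$. Call $(h,y)$
\emph{regular and non-injective} if the following hold.
\begin{itemize}
\item The map $h:\R^d\to\R^d$ is continuous, and it is real-analytic on each of
finitely many connected open sets whose union $\Omega$ has full measure.
\item The equation $h(x)=y$ has finitely many roots $x_1,\dots,x_k$, with
$k\ge2$. They lie in $\Omega$ and have invertible Jacobians, and each of the
open sets contains at least one of them.
\item $\liminf_{\|x\|\to\infty}\|h(x)-y\|>0$.
\end{itemize}
The bounded map $h(x)=(|\arctan x_i|)_i$ with $y\in(0,\pi/2)^d$ is an example.
For such $h$, FREESIA uses $h(m_j)+Dh(m_j)(x-m_j)$ as the linearization in
Eq.~\ref{eq:proposal}.

\begin{theorem}\label{thm:general}
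Let $(h,y)$ be regular and non-injective. Fix $\mu\in\Omega$ with $Dh(\mu)$
invertible and $\mu\ne(x_1+x_2)/2$. For every nonempty open set $\mathcal U$ of
positive definite matrices there is $c>0$ with the following property. For every
fixed $T\ge1$, some Gaussian surrogate $\cN(\mu,\Sigma)$ with
$\Sigma\in\mathcal U$ satisfies
\[
\liminf_{\sigma\to0}W_1(\widehat p,\widetilde p^a)\ge c
\qquad\text{whenever }\sigma^2\log N\to0 .
\]
This remains true for any rule that gives the samples nonnegative weights
summing to one.
\end{theorem}

The constant does not depend on $T$, so this is not a discretization error.
Tempering or clipping the weights does not remove it. At small noise the Kalman
update becomes a Newton step, which does not involve $\Sigma$. We show that no
single map of a draw from $\cN(0,\Sigma)$ produces the Bayesian mode weights for
all $\Sigma$ in an open set. The proofs of the three theorems are in
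Appendices~\ref{app:sharp}--\ref{app:general}.

\section{Examples}

We evaluate the limit law in three settings. Each uses a Gaussian surrogate and
the regime of Theorem~\ref{thm:probit} with $T\to\infty$.

\subsection{One Coordinate: Underweighting the Minor Mode}

Let $d=1$, and let $\Delta=2|\mu|y/\Sigma$ be the posterior log odds of the
major mode. The minor mode has mass $1/(1+e^\Delta)$ under Bayes' rule and
$\bar\Phi(\sqrt{2\Delta})$ under FREESIA. For every $\Delta>0$,
\[
\bar\Phi(\sqrt{2\Delta})\le\tfrac12e^{-\Delta}<\frac1{1+e^\Delta}.
\]
Hence the threshold $\exp(2y^2/\sigma^2)$ is sharp in the exponent for every
scalar Gaussian surrogate with $\mu\ne0$. A finite $T$ increases the error,
because $|\theta_T|\ge|\theta_\infty|$.

\begin{table}[ht]
\centering\small
\caption{Limiting mass of the minor mode, computed from the two formulas.}
\begin{tabular}{lccccc}
\toprule
Log odds $\Delta$ & 0.02 & 0.125 & 0.5 & 2 & 4.5\\
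\midrule
Bayes & 0.495 & 0.469 & 0.378 & 0.119 & 0.011\\
FREESIA & 0.421 & 0.309 & 0.159 & 0.023 & 0.001\\
\bottomrule
\end{tabular}
\end{table}

In the Double-Well benchmark of \citet{ni2026}, $\sigma=0.1$ and a state in the
right well gives $y\approx0.6$. At these values the leading-order threshold is
$e^{72}$. Their accurate results use $\gamma=0.9$, and they report that
separating the components matters. Theorem~\ref{thm:velocity} suggests why:
components on opposite sides of the kink make both roots visible without help
from the correction.

\subsection{A Correlated Pair: Signs That Ignore the Data}

Let $d=2$ and $\mu=0$, with unit variances and correlation $r$. By
Eqs.~\ref{eq:ising} and~\ref{eq:probit}, the sign correlation is
\[
\tanh\Bigl(\frac{r\,y_1y_2}{1-r^2}\Bigr)\ \text{ under Bayes' rule},
\qquad
\frac2\pi\arcsin r\ \text{ under FREESIA}.
\]
For $r=1/2$ and $y=(2,2)$, the signs disagree with posterior probability
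$0.005$. FREESIA makes them disagree with probability $1/3$.

\subsection{Repeated Cycles: Losing a Mode}

The function $\bar\Phi(\sqrt{2\Delta})$ has infinite slope at $\Delta=0$, so
cycling amplifies small imbalances very quickly. Let a scalar state be $\pm1$
with equal probability and constant in time. Observe $|x|+\sigma\eta$ at each
cycle. The true filter keeps mass $1/2$ on each sign forever.

Draw $M$ initial members independently from the prior. At each cycle, let $\mu$
be the ensemble mean and $\Sigma$ be $\lambda$ times the unbiased sample
variance. Draw the next ensemble by $M$ independent runs of
Eq.~\ref{eq:euler}. Let $K$ be the first cycle at which all members have the
same sign.

\begin{theorem}\label{thm:cycles}
Fix an inflation factor $1<\lambda\le1.8$. Let $\sigma\to0$ and $T\to\infty$
with $\limsup\sigma^2\log N<2$. Then $K$ converges in law to a variable $K_M$,
and
\[
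\frac{K_M}{\log_2\log M}\to1\quad\text{in probability as }M\to\infty .
\]
If each ensemble is instead drawn independently from $\widetilde p^a$, the
corresponding limit $K'_M$ satisfies $\P(K'_M\ge e^{cM})\to1$ for some
$c=c(\lambda)>0$.
\end{theorem}

The proof is in Appendix~\ref{app:cycles}. Both filters use the same surrogate
and the same inflation, so the gap is due to the transport alone.

\section{Conclusion}

Under accurate absolute-value observations, the likelihood-ratio correction in
FREESIA does not reach a new mode until $N$ is exponential in $\sigma^{-2}$.
Before that point, the filter with a Gaussian surrogate returns a probit law in
place of an Ising law. Weak convergence to the posterior costs
$\exp((2+o(1))\|y\|^2/\sigma^2)$ samples per step in the worst case, and extra
steps cannot replace them.

These results concern posterior accuracy and do not contradict the reported
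gains in RMSE. The exact exponent is proved only for $h(x)=|x|$. The constant in
Theorem~\ref{thm:dim} is not optimized, and Theorems~\ref{thm:general}
and~\ref{thm:cycles} assume $\gamma=0$. The exact threshold for curved maps and
the collapse time for $\gamma>0$ remain open.

\subsection*{AI use statement}
This paper, including its proofs, was produced by an AI system. It reports no
simulations.

\appendix
\section{THEORETICAL DERIVATIONS AND PROOFS}

\subsection{A bound on the reweighted sample for every $N$}

A set $B$ of coordinates is a \emph{$\Lambda$-bounded block} if
$\Sigma_{B,B^c}=0$, $|B|\le\Lambda$, $|\mu_{j,i}|\le\Lambda$ for all $j$ and
$i\in B$, and the numbers $\beta$, $y_i$ ($i\in B$) and the eigenvalues of
$\Sigma_{B,B}$ lie in $[1/\Lambda,\Lambda]$. Nothing is assumed outside $B$,
where $y_i$ may be negative. Except in the proof of Theorem~\ref{thm:dim}, we
apply the results below with $B=\{1,\dots,d\}$.

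In statements about a block, vectors and matrices are restricted to $B$, and
$g_B$ is the factor of $g$ that involves $B$. The weights $\omega_a$ remain the
global weights. Constants $c,C$ depend only on $\Lambda$ unless stated
otherwise. Put
\begin{gather*}
A=\sigma^2(\Sigma_t+\sigma^2I)^{-1},\qquad \Gamma=A\Sigma_t,\\
\nu_j(\eps)=x^\eps+A(m_j-x^\eps),\qquad
e_j(\eps)=\cN(x^\eps;m_j,\Sigma_t+\sigma^2I).
\end{gather*}
Then $0\preceq A\preceq I$, $\Gamma\preceq\sigma^2I$ and
$\Gamma\preceq\Sigma_t$. By Eq.~\ref{eq:bridge},
\begin{equation}\label{eq:basic}
c(1-t)^2I\preceq\Sigma_t\preceq C(1-t)^2I,
\qquad \|m_j-z\|\le C(1-t)(1+\|z\|).
\end{equation}
Given the label $j$, the proposal on $B$ is $q_j=\cN(\nu_j(\eps^j),\Gamma)$,
independently of the other coordinates. On the orthant $\sgn x=\eps$, the
likelihood equals $\cN(x;x^\eps,\sigma^2I)$. Multiplying Gaussian densities
gives
\begin{equation}\label{eq:mixture}
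g_B(j,x)\,q_j(x)=\sum_\eps\ind\{\sgn x=\eps\}\,
\frac{e_j(\eps)}{e_j(\eps^j)}\,\cN(x;\nu_j(\eps),\Gamma).
\end{equation}

\begin{lemma}\label{lem:dom}
For every $N$, every label distribution and every measurable $F\ge0$,
\[
\E\sum_a\omega_aF(J_a,X_{a,B})\le\max_j\int F(j,x)\,g_B(j,x)\,q_j(x)\,dx .
\]
\end{lemma}

\begin{proof}
Factor the $a$th likelihood ratio as $g_{B,a}g'_a$, and let $S_a$ be the sum of
the other $N-1$ ratios. Put $\omega'_a=g'_a/(g'_a+S_a)$. Since $y_i>0$ on $B$,
Eq.~\ref{eq:proposal} gives $g_{B,a}\ge1$. Therefore
$\omega'_a\le\omega_a\le g_{B,a}\omega'_a$. Given $J_a$, the variable
$\omega'_a$ is independent of $X_{a,B}$. So the $a$th term is at most
$\E\omega'_a$ times the stated maximum. Finally, $\sum_a\E\omega'_a\le1$.
\end{proof}

\subsection{Proof of Theorem 1}\label{app:velocity}

\begin{lemma}\label{lem:hidden}
Let $B=\{1,\dots,d\}$, $t\le1-\tau$ and $\|z\|\le R$. There is
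$C=C(\Lambda,\tau,R)$ such that, for $\sigma\le1/C$, every $N$, every label
distribution and every $D>0$,
\begin{align}
\E\sum_a\omega_a\dist(X_a,\mathcal R)&\le C\sigma,\label{eq:near}\\
\E\sum_a\omega_a\ind\{D_{J_a}(\sgn X_a)\ge D\}
&\le C\sqrt\sigma+CN\exp\Bigl(-\frac{2D-C\sqrt\sigma}{\sigma^2}\Bigr).
\label{eq:hidden}
\end{align}
\end{lemma}

\begin{proof}
In this range $\|A\|\le C\sigma^2$, and all ratios $e_j(\eps)/e_j(\eps^j)$ are
at most $C$. So Eq.~\ref{eq:near} follows from Lemma~\ref{lem:dom} and
Eq.~\ref{eq:mixture}.

Let $U_\eps$ be the ball of radius $\sqrt\sigma$ about $x^\eps$. It lies inside
its orthant. By Eq.~\ref{eq:near}, the samples outside all these balls have
expected total weight at most $C\sqrt\sigma$. By Eq.~\ref{eq:proposal},
\begin{equation}\label{eq:logg}
|\sigma^2\log g(j,x)-2D_j(\eps)|\le C\sqrt\sigma\qquad(x\in U_\eps).
\end{equation}
Since $\int g(j,x)q_j(x)\,dx\le C$, Markov's inequality gives
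\begin{equation}\label{eq:hit}
q_j(U_\eps)\le C\exp\bigl(-(2D_j(\eps)-C\sqrt\sigma)/\sigma^2\bigr).
\end{equation}
A union bound over samples and sign patterns proves Eq.~\ref{eq:hidden}.
\end{proof}

We now prove the theorem. All limits are uniform on the compact set. Let
$f=g/\E_qg$, so that $f\le g$, and define
\[
\widehat Z_{j\eps}=\frac1N\sum_af(J_a,X_a)\,\ind\{J_a=j,\ X_a\in U_\eps\}.
\]
By Eq.~\ref{eq:mixture}, $\E\widehat Z_{j\eps}-\pi_{t,z}(j,\eps)\to0$. If
$D_j(\eps)<\rho$, the variance of $\widehat Z_{j\eps}$ is at most
$N^{-1}\sup_{U_\eps}g(j,\cdot)$, which tends to zero by Eq.~\ref{eq:logg}. If
$D_j(\eps)>\rho$, then $\P(\widehat Z_{j\eps}\ne0)\to0$ by Eq.~\ref{eq:hit}.

The masses $\pi_{t,z}(j,\eps)$ are bounded below, and $D_j(\eps^j)=0<\rho$. The
weight outside the balls tends to zero. It follows that
$\sum_a\omega_ax^{\sgn X_a}-\bar x_\rho(t,z)\to0$ in probability, and also in
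$L^1$ because it is bounded. The nearest root to $X_a$ is $x^{\sgn X_a}$, so
Eq.~\ref{eq:near} completes the proof. \qed

\subsection{Following a particle to a root}

Fix a $\Lambda$-bounded block and a sign pattern $\eps$ on it. Let
$\mathcal F_n$ be generated by $z_0$ and the samples of steps $0,\dots,n-1$. The
two results of this subsection hold for all $\sigma$, $N$, $M$ and $d$, and for
arbitrary label probabilities.

\begin{lemma}\label{lem:capture}
There are $\delta_0,C_0>0$, depending only on $\Lambda$, such that for
$0<\delta\le\delta_0$ and $k<T$,
\[
\P(\|z_T-x^\eps\|>\delta\mid\mathcal F_k)\le C_0(1-t_k)/\delta
\quad\text{on the event }\|z_k-x^\eps\|\le\delta/2 .
\]
\end{lemma}

\begin{proof}
We may assume $C_0(1-t_k)\le\delta$. Suppose $k\le n<T$ and
$\|z_n-x^\eps\|\le\delta$. For $C_0$ large, Eq.~\ref{eq:basic} gives
$\|m_j-x^\eps\|\le2\delta_0$ for every $j$. The eigenvalues of
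$\Sigma_{t_n}+\sigma^2I$ are comparable to $v=\sigma^2+(1-t_n)^2$, and distinct
roots are at least $2/\Lambda$ apart. So for $\delta_0$ small we have
$\eps^j=\eps$ and, for $\eps'\ne\eps$,
\[
\frac{e_j(\eps')}{e_j(\eps)}\le e^{-c/v},\qquad
\|\nu_j(\eps')-\nu_j(\eps)\|\le C\|I-A\|\le\frac{C(1-t_n)^2}{v}.
\]
The product of these two bounds is at most $C(1-t_n)^2$. Write
$\widehat x_n=x^\eps+A(z_n-x^\eps)+\chi_n$. Apply Lemma~\ref{lem:dom} to
$F(j,x)=\|x-x^\eps-A(z_n-x^\eps)\|$. Using $\Gamma\preceq\Sigma_{t_n}$ and
Eqs.~\ref{eq:basic} and~\ref{eq:mixture}, we obtain
$\E[\|\chi_n\|\mid\mathcal F_n]\le C(1-t_n)$. Moreover,
\[
z_{n+1}-x^\eps=\Bigl(I-\frac{I-A}{T-n}\Bigr)(z_n-x^\eps)+\frac{\chi_n}{T-n},
\]
and the matrix has norm at most one. To leave the ball of radius $\delta$, the
particle must therefore accumulate $\sum_n\|\chi_n\|/(T-n)>\delta/2$ up to its
exit. Since $(1-t_n)/(T-n)=1/T$, this stopped sum has conditional mean at most
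$C(1-t_k)$. Markov's inequality finishes the proof.
\end{proof}

For the earlier part of the flow, define
\[
b_n=\sum_a\omega_a\eps^{J_a},\qquad \zeta_n=\widehat x_n-y\odot b_n .
\]
The entries of $b_n$ lie in $[-1,1]$. With $w_n=z_n/(1-t_n)$,
Eq.~\ref{eq:euler} becomes
\begin{equation}\label{eq:w}
w_n=z_0+\sum_{l<n}(s_{l+1}-s_l)(y\odot b_l+\zeta_l),\qquad n\le T-1 .
\end{equation}
Let $\cO_T(\eps,\delta)$ be the set of $z\in\R^B$ with $\|z\|\le1/\delta$ and
$\eps_i[z_i+\theta_T(\mu_{j,i},y_i)]>\delta$ for all $i\in B$ and all $j$.

\begin{proposition}\label{prop:track}
For $0<\delta<1$ there is $\tau=\tau(\Lambda,\delta)\in(0,1)$ with the following
property. Let $T\ge2$ and $k=\max\{n:t_n\le1-\tau\}$. Put
$\alpha_n=s_{n+1}-s_n$ for $n<k$ and $\alpha_k=1$. For measurable
$\cO\subset\cO_T(\eps,\delta)$, let
\[
G_n=\Bigl\{z_0\in\cO,\ \sum_{l<n}\alpha_l\|\zeta_l\|\le\delta\Bigr\}
\in\mathcal F_n .
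\]
Then $\sum_{n\le k}\alpha_n\le1/\tau$, $\|z_n\|\le C/\delta$ on $G_n$ for
$n\le k$, and
\begin{equation}\label{eq:track}
\P(z_0\in\cO,\ \|z_T-x^\eps\|>\delta)
\le\delta+\frac1\delta\sum_{n\le k}\alpha_n\,
\E\bigl[\|\zeta_n\|\ind_{G_n}\bigr].
\end{equation}
\end{proposition}

\begin{proof}
We have $\sum\alpha_n=1+s_k\le1/\tau$, and the bound on $z_n$ follows from
Eq.~\ref{eq:w}. On $G_0\setminus G_{k+1}$ we have
$\sum_{n\le k}\alpha_n\|\zeta_n\|\ind_{G_n}>\delta$. So the last term of
Eq.~\ref{eq:track} bounds $\P(G_0\setminus G_{k+1})$.

Fix $i\in B$, and let $u$ be the value among the $\mu_{j,i}$ that minimizes
$\eps_i\mu_{j,i}$. For $n\ge1$ put $H_n=\eps_i(u/(\beta s_n)+w_{n,i})$. By
Eq.~\ref{eq:bridge}, $H_n>0$ implies $\eps_i^j=\eps_i$ for all $j$, and hence
$b_{n,i}=\eps_i$.

\emph{Case 1: $\sgn u=\eps_i$.} Put $n_*=0$. We have $b_{0,i}=\eps_i$. If
$b_{l,i}=\eps_i$ for all $l<n$, then on $G_n$
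\[
H_n\ge\frac{|u|}{\beta s_n}+\eps_iz_{0,i}+y_is_n-\delta
\ge\eps_i[z_{0,i}+\theta_T(u,y_i)]-\delta>0 .
\]

\emph{Case 2: $\sgn u=-\eps_i$.} Let $n_*$ attain the minimum in
Eq.~\ref{eq:theta}. If $n\ge n_*$ and $b_{l,i}=\eps_i$ for $n_*\le l<n$, then on
$G_n$
\[
H_n\ge-\frac{|u|}{\beta s_{n_*}}+\eps_iz_{0,i}-y_is_{n_*}-\delta
=\eps_i[z_{0,i}+\theta_T(u,y_i)]-\delta>0 .
\]

In both cases, induction gives $b_{n,i}=\eps_i$ on $G_n$ for $n_*\le n\le k$.
Also $y_is_{n_*}\le|\theta_T(u,y_i)|\le C$, because
$s_{\lfloor T/2\rfloor}\in[1/2,1]$. By Eq.~\ref{eq:w}, on $G_k$,
\[
\|z_k-x^\eps\|=(1-t_k)\|w_k-(1+s_k)x^\eps\|\le C(1-t_k)/\delta .
\]
Put $\delta'=\min(\delta,\delta_0)$, and choose $\tau$ so that
$2C\tau/\delta\le\delta'/2$ and $2C_0\tau/\delta'\le\delta$. If $T\ge1/\tau$,
then $1-t_k\le2\tau$, and Lemma~\ref{lem:capture} gives
$\P(G_k,\ \|z_T-x^\eps\|>\delta)\le\delta$. If $T<1/\tau$, then $k=T-1$, which
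is at least $n_*$ for every coordinate. On $G_{k+1}$ we then have
$z_T=x^\eps+\zeta_k$ with $\|\zeta_k\|\le\delta$.
\end{proof}

\subsection{Proof of Theorem 2}\label{app:probit}

By the definition of $\zeta_n$,
\begin{equation}\label{eq:zeta}
\|\zeta_n\|\le\sum_a\omega_a\dist(X_a,\mathcal R)
+2\|y\|\sum_a\omega_a\ind\{\sgn X_a\ne\eps^{J_a}\}.
\end{equation}
Apply Lemma~\ref{lem:hidden} with $D=\min_iy_i^2$. It gives
$\E[\|\zeta_n\|\ind_{G_n}]\to0$, uniformly in $n\le k$ and $T$.

If $T\to\infty$, then $\theta_T\to\theta_\infty$ locally uniformly. Indeed,
$|\theta_T|\ge|\theta_\infty|$, and the first grid point above
$\sqrt{|u|/(\beta v)}$ gives $|\theta_T|\le|\theta_\infty|+O(1/T)$. So for any
$T_*$ we eventually have $\cO_{T_*}(\eps,2\delta)\subset\cO_T(\eps,\delta)$.
Proposition~\ref{prop:track} gives
\[
\limsup_{\sigma\to0}
\P\bigl(z_0\in\cO_{T_*}(\eps,2\delta),\ \|z_T-x^\eps\|>\delta\bigr)\le\delta .
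\]
As $\delta\downarrow0$, the events $z_0\in\cO_{T_*}(\eps,2\delta)$ increase to
the event in Eq.~\ref{eq:sandwich}. This proves that inequality for every fixed
radius. For a Gaussian surrogate, these $2^d$ limiting events partition the
sample space up to a null set, which proves Eq.~\ref{eq:probit}. \qed

All the estimates are uniform over $\Lambda$-bounded inputs. When $T\to\infty$,
the limit law is therefore unchanged if $(\mu,\Sigma,y)$ depend on $\sigma$ and
converge to the stated values. We use this in Appendix~\ref{app:cycles}.

\subsection{Proof of Theorem 3}\label{app:sharp}

\paragraph{Part (a).}
Pass to a subsequence along which $\sigma^2\log N\to2\rho$, with
$\|y\|^2<\rho\le\infty$. Then $D_j(\eps)<\rho$ for every pair. As a function of
$x$,
\[
\sum_jr_j\cN(x;m_j,\Sigma_t)\propto
\widetilde p^f(x)\,\cN(z;tx,(1-t)^2\Sigma).
\]
Hence $\bar x_\rho(t,z)=\E[X\mid(1-t)Z+tX=z]$ for independent $X\sim\pi$ and
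$Z\sim\cN(0,\Sigma)$. Fix $\tau\in(0,1)$. For $t\le1-\tau$ this function is
smooth, bounded and uniformly Lipschitz in $z$. So the solution $\bar z(t)$ of
$\dot{\bar z}=(\bar x_\rho(t,\bar z)-\bar z)/(1-t)$ with $\bar z(0)=z_0$ has the
law of $(1-t)Z+tX$. This is the standard flow-matching identity
\citep[Appendix~A.1]{ni2026}: both laws solve the same continuity equation with
a Lipschitz field.

Let $k=\max\{n:t_n\le1-\tau\}$. Condition on $z_0$, and stop at step $k$ or when
$\|z_n-\bar z(t_n)\|$ first exceeds one. By the discrete Gr\"onwall inequality,
the distance at the stopping time is at most
\[
\frac{C'}T\Bigl(1+\sum_n\|\widehat x_n-\bar x_\rho(t_n,z_n)\|\Bigr).
\]
The sum runs over the steps before stopping, and $C'$ does not depend on
$\sigma$, $N$ or $T$. By Theorem~\ref{thm:velocity}, this bound tends to zero in
mean. Thus $z_k$ converges in law to $\tau Z+(1-\tau)X$. For
$\delta\le\delta_0$, Lemma~\ref{lem:capture} gives
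\[
\liminf\P(\|z_T-x^\eps\|\le\delta)
\ge\pi(\eps)\,\P(\tau\|Z-x^\eps\|<\delta/2)-C_0\tau/\delta .
\]
Let $\tau\to0$. Since the masses $\pi(\eps)$ sum to one, $\widehat p\to\pi$
weakly.

\paragraph{Part (b).}
Let $P$ be the orthogonal projection onto $y^\perp$. Take $\gamma=0$ and
\[
\mu=y/4,\qquad\Sigma=yy^\top+vP,
\]
with $v>0$ to be chosen. Then
$x^\top\Sigma^{-1}x=\langle x,y\rangle^2/\|y\|^4+\|Px\|^2/v$. Hence
$\pi(\one)/\pi(-\one)=e^{1/2}$, and so $\pi(\one)<0.623$. In this part, $c$ and
$C$ depend only on $y$.

Let $c_0>0$ be the minimum of $\|Px^\eps\|$ over $\eps\ne\pm\one$, with
$c_0=\infty$ if $d=1$. Since $\theta_T(\mu_i,y_i)\ge y_i$, the set
\[
\cO=\{z:\ \|z\|\le1/\delta,\ \|Pz\|\le\delta,\
z_i+y_i>\delta\text{ for all }i\}
\]
lies in $\cO_T(\one,\delta)$ for every $T\ge2$. We can write $z_0=\xi y+Pz_0$
with $\xi$ standard normal, and $Pz_0\to0$ in probability as $v\to0$. Because
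$\Phi(1)>0.841$, we can fix $\delta<\min\{0.005,\,c_0/3,\,\min_iy_i\}$ such that
$\P(z_0\in\cO)\ge0.84$ for all small $v$.

On $G_n$, every coordinate is in Case~1 of Proposition~\ref{prop:track}. So the
bridge mean $m$ has sign $\one$, and $\|w_n-z_0-s_ny\|\le\delta$. By
Eq.~\ref{eq:bridge}, $\|Pm\|\le\delta$ and $\|m\|\le C/\delta$. For
$\eps\ne\pm\one$ and small $v$, it follows that
\[
\frac{e_j(\eps)}{e_j(\one)}
\le\exp\Bigl(-\frac{1+s_n^2}2\Bigl[\frac{c_0^2}{3v}-\frac C{\delta^2}\Bigr]\Bigr)+o(1)
\le\frac{Cv}{1+s_n^2}+o(1).
\]
Here $o(1)$ refers to $\sigma\to0$ at fixed $v$, uniformly in $n\le k$ and $T$.
By Lemma~\ref{lem:dom} and Eq.~\ref{eq:mixture}, this ratio bounds the expected
weight of the samples with sign $\eps$. The expected weight of those with sign
$-\one$ is $o(1)$, by Eq.~\ref{eq:hidden} with $D=\|y\|^2$. So
Eqs.~\ref{eq:near} and~\ref{eq:zeta} give
\[
\E[\|\zeta_n\|\ind_{G_n}]\le\frac{Cv}{1+s_n^2}+o(1).
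\]
For $n<k$ we have $\alpha_n=(1+s_n)(1+s_{n+1})/T\le4(1+s_n^2)/T$. The sum in
Eq.~\ref{eq:track} is therefore at most $5Cv+o(1)$. Fix $v$ small enough that
$5Cv/\delta\le0.005$. Then
\[
\liminf\P(\|z_T-y\|\le\delta)\ge0.83>\pi(\one)+\tfrac15 .
\]
For the Wasserstein bound, use the $1$-Lipschitz function
$(2\min_iy_i-\max\{\|x-y\|,\delta\})_+$. It equals $2\min_iy_i-\delta$ on the
ball and vanishes at every other root. \qed

\subsection{Proof of Theorem 4}

Let $L\ge2$. Call a pair of coordinates $B$ \emph{good} if
$y_B\in[L,L+1]^2$. For $\sigma\le1$, each of the $d/2$ pairs is good with
probability at least some $p_0=p_0(L,\gamma,R_0)>0$. Put $\eps=(1,-1)$.

Given the label $j$, the pairs are independent under $\widetilde p^a$. Consider
the posterior mass of the quadrant $\eps$ on a good pair. By
Eq.~\ref{eq:mixture} at $t=0$, it converges as $\sigma\to0$, uniformly in
$\mu_{j,B}$ and $y_B$. Its limit is at most
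\[
\frac{\cN(x^\eps;\mu_{j,B},\beta\Sigma_{B,B})}
{\cN(y_B;\mu_{j,B},\beta\Sigma_{B,B})}
\le\exp\bigl(-\tfrac43L^2+C_1L\bigr),\qquad C_1=C_1(\gamma,R_0).
\]

For $T\ge3$ we have $s_{\lfloor T/3\rfloor}\in[1/4,1/2]$. On a good pair this
gives $|\theta_T|\le\Theta:=4R_0/\beta+(L+1)/2$. Let
$\cO=[\Theta+1,\Theta+2]\times[-\Theta-2,-\Theta-1]$. The density of $z_{0,B}$
at $(u,-u)$ is proportional to $e^{-2u^2}$. After enlarging $C_1$,
\[
p_1:=\P(z_{0,B}\in\cO)\ge\exp\bigl(-\tfrac12L^2-C_1L\bigr).
\]
Fix $L$ so large, and then $\sigma_0$ so small, that the posterior mass of the
quadrant is at most $p_1/4$. Fix $\delta\le p_1/4$ so small that
$\cO\subset\cO_T(\eps,\delta)$ for all $T\ge3$. From now on, constants depend
only on $\gamma$ and $R_0$. All good pairs are $\Lambda$-bounded with a common
$\Lambda$, so they share the same $\tau$, $k$ and $\alpha_n$.

Let $\varphi_B(x)=\min\{1,(2-\|x_B-x^\eps\|)_+\}$. It vanishes outside the
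quadrant. For fixed $y$ and a good pair, Proposition~\ref{prop:track} gives
\begin{equation}\label{eq:pair}
\widehat p(\varphi_B)-\widetilde p^a(\varphi_B)
\ge\frac{p_1}2-\frac1\delta\sum_{n\le k}\alpha_n
\E[\|\zeta_{n,B}\|\ind_{G_{n,B}}].
\end{equation}
In the full space write $X_a=\nu_{J_a}(\eps^{J_a})+\xi_a$, and put
$\bar\xi_n=\sum_a\omega_a\xi_a$. Since $\|A\|\le C\sigma^2$ for $n\le k$, on
$G_{n,B}$ we have $\|\zeta_{n,B}\|\le C\sigma^2+\|\bar\xi_{n,B}\|$. Each $\xi_a$
is centered Gaussian with covariance at most $\sigma^2I$, so
$\E\exp(\|\xi_a\|^2/4\sigma^2)\le2^{d/2}$. By Jensen's inequality,
\begin{equation}\label{eq:max}
\E\|\bar\xi_n\|^2\le\E\max_a\|\xi_a\|^2\le\sigma^2(2d+4\log N).
\end{equation}
Also $\sum_B\|\bar\xi_{n,B}\|\le\sqrt d\,\|\bar\xi_n\|$, and the sum of the
$\varphi_B$ over good pairs is $\sqrt d$-Lipschitz. Sum Eq.~\ref{eq:pair} over
the good pairs and average over $y$:
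\[
\sqrt d\;\E_yW_1(\widehat p,\widetilde p^a)
\ge\frac{p_0p_1d}4-Cd\Bigl(\sigma+\sqrt{\frac{\sigma^2\log N}d}\Bigr).
\]
Taking $\sigma_0$ and $c$ small proves the theorem. \qed

\subsection{Proof of Theorem 5}\label{app:general}

\paragraph{The limit map does not depend on $\Sigma$.}
Let $\Omega'$ be the subset of $\Omega$ where $H=Dh$ is invertible. It is open
and has full measure, because $\det Dh$ is analytic and nonzero at a root in
each piece. For $m\in\Omega'$, the proposal covariance is at most
$\sigma^2(H^\top H)^{-1}$. The proposal mean satisfies
\[
m+\Sigma_tH^\top(H\Sigma_tH^\top+\sigma^2I)^{-1}(y-h(m))
\longrightarrow\mathsf N(m):=m+H^{-1}(y-h(m)),
\]
locally uniformly. As in Eq.~\ref{eq:max}, if $\sigma^2\log N\to0$, then
$\max_a\|X_a-\mathsf N(m)\|\to0$ in probability, locally uniformly in $m$. The
same holds for any convex combination of the samples.

Consider Eq.~\ref{eq:euler} with $\widehat x_n$ replaced by
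$\mathsf N(m(t_n,z_n))$. This recursion does not involve $\Sigma$. We check that
its bridge means lie in $\Omega'$ for almost every $z_0$. At $n=0$ the mean is
$\mu\in\Omega'$, and for $T\ge2$ the map $z_0\mapsto z_1$ is an affine
bijection. For $n\ge1$ the map $z\mapsto m(t_n,z)$ is an affine bijection.

For $1\le n\le T-2$, the step has Jacobian $a_nI+a'_nD\mathsf N(m)$ with scalars
$a_n,a'_n>0$. Its determinant, multiplied by $(\det Dh)^{2d}$, is analytic in
$m$ on each piece. This product is nonzero at a root, where $D\mathsf N=0$. So
the step is a local diffeomorphism on an open set of full measure, and it
preserves absolute continuity. By induction, $z_1,\dots,z_{T-1}$ have densities,
which proves the claim.

The recursion thus defines a measurable map $\Psi_T$, independent of $\Sigma$.
Induction over the $T$ steps shows that the FREESIA output converges to
$\Psi_T(z_0)$ in probability.

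\paragraph{No such map gives the Bayesian weights.}
By Laplace's method, $\widetilde p^a$ converges weakly to the law on the roots
with masses
\[
\pi_\Sigma(l)\propto\cN(x_l;\mu,\Sigma)/|\det Dh(x_l)| .
\]
Since $x_1-\mu\ne\pm(x_2-\mu)$, there is a vector $e$ for which the numbers
$\langle e,x_l-\mu\rangle^2$ are not all equal. Fix a root $x_l$ whose value
exceeds the minimum by $r^2$, where $r>0$. We claim that no measurable
$\psi:\R^d\to[0,1]$ satisfies
\begin{equation}\label{eq:blind}
\E_{\cN(0,\Sigma)}\psi=\pi_\Sigma(l)\qquad\text{for all }\Sigma\in\mathcal U .
\end{equation}

Suppose one does. Fix $\Sigma_*\in\mathcal U$ and take
$\Sigma^{-1}=\Sigma_*^{-1}+\lambda ee^\top$. For $Z\sim\cN(0,\Sigma)$, the law
of $Z$ given $\langle e,Z\rangle$ does not depend on $\lambda$. The variable
$\langle e,Z\rangle$ has precision $\lambda+\lambda_0$, where
$\lambda_0=1/(e^\top\Sigma_*e)$. With
$\bar\psi(u)=\E[\psi(Z)\mid\langle e,Z\rangle=u]\in[0,1]$, the left side of
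Eq.~\ref{eq:blind} is
\[
\sqrt{\frac{\lambda+\lambda_0}{2\pi}}
\int\bar\psi(u)\,e^{-(\lambda+\lambda_0)u^2/2}\,du .
\]
Both sides are real-analytic in $\lambda>-\lambda_0$ and agree near zero, so
they agree for all such $\lambda$. As $\lambda\to\infty$, the right side is
asymptotic to a positive constant times $e^{-\lambda r^2/2}$. This forces
$\bar\psi=0$ almost everywhere on $(-r,r)$, since otherwise the left side would
decay at a slower exponential rate. The left side is then at most
$2\bar\Phi(r\sqrt{\lambda+\lambda_0})=O(\lambda^{-1/2}e^{-\lambda r^2/2})$. This
contradiction proves the claim.

The set $\{0\le\psi\le1\}$ is weak-$*$ compact in $L^\infty(\R^d)$, and each map
$\psi\mapsto\E_{\cN(0,\Sigma)}\psi$ is weak-$*$ continuous. Therefore
\[
c_1:=\inf_\psi\sup_{\Sigma\in\mathcal U}
|\E_{\cN(0,\Sigma)}\psi-\pi_\Sigma(l)|>0 .
\]
Take a Lipschitz function $\varphi:\R^d\to[0,1]$ that equals one at $x_l$ and
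zero at the other roots, and put $\psi=\varphi\circ\Psi_T$. The theorem follows
with $c=c_1/(2\operatorname{Lip}\varphi)$. \qed

\subsection{Proof of Theorem 6}\label{app:cycles}

\paragraph{The limiting chains.}
Let $u_k$ be the average sign after $k$ cycles. An ensemble on $\pm1$ with
average $u\in(-1,1)$ gives $\mu=u$ and $\Sigma=\lambda_M(1-u^2)$, where
$\lambda_M=\lambda M/(M-1)$. The observation tends to $1$. Apply
Theorem~\ref{thm:probit}, with the remark after its proof, one cycle at a time.
Over any fixed number of cycles, the sequence $(u_k)$ stopped at $\pm1$
converges in law to a Markov chain. In this chain, $u_{k+1}$ is the average of
$M$ independent signs with mean $F(u_k)$, where $F$ is odd, $F(1)=1$, and
\[
F(u)=2\Phi\Bigl(2\sqrt{\frac u{\lambda_M(1-u^2)}}\Bigr)-1
\qquad(0\le u<1).
\]
For exact sampling, Eq.~\ref{eq:ising} gives the same description with
$F_0(u)=\tanh\bigl(u/(\lambda_M(1-u^2))\bigr)$. The variables $K_M$ and $K'_M$
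are the hitting times of $\pm1$. Take $M$ so large that $\lambda_M\le1.81$.

\paragraph{Three estimates.}
First, $c\sqrt u\le F(u)\le C\sqrt u$ on $[0,1]$. Next,
$2\bar\Phi(x)\le e^{-x^2/2}$ gives
$1-F(u)\le\exp(-2u/(\lambda_M(1-u^2)))$. Using
$-\log(1-u)\le u/\sqrt{1-u}$ and $(1+u)\sqrt{1-u}\le1.09$ for the first bound
below, we obtain
\begin{equation}\label{eq:F}
1-F(u)\le(1-u)^{1.01}\quad(0\le u<1),\qquad
1-F(u)\le e^{-1/(3(1-u))}\quad(\tfrac12\le u<1).
\end{equation}

\paragraph{Growth of the imbalance.}
With probability tending to one, $M^{-2/3}\le|u_0|\le M^{-1/3}$ and
$|u_{k+1}-F(u_k)|\le M^{-2/5}$ for all $k\le\log M$. This follows from the
central limit theorem and Hoeffding's inequality. If $|u_k|\ge M^{-2/3}$, then
$|F(u_k)|\ge cM^{-1/3}$, which is much larger than $M^{-2/5}$. On this event,
induction gives
\[
\tfrac c2\sqrt{|u_k|}\le|u_{k+1}|\le2C\sqrt{|u_k|},
\qquad\text{hence}\qquad
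\log\frac1{|u_k|}=2^{-k}\log\frac1{|u_0|}+O(1).
\]
So $K_M\ge\log_2\log M-O(1)$. Also $|u_k|$ is bounded below by a positive
constant at $k=\lceil\log_2\log M\rceil$.

\paragraph{Extinction.}
Fix a small $\delta_1>0$. On the same event, the first bound in Eq.~\ref{eq:F}
shows that $1-|u_k|\le\delta_1$ after a number of further cycles that does not
depend on $M$. Restart the chain at the first time this occurs, and put
$\delta_{l+1}=e^{-1/(6\delta_l)}$. If $1-|u_k|\le\delta_l$, the second bound in
Eq.~\ref{eq:F} and Markov's inequality give $1-|u_{k+1}|\le\delta_{l+1}$, except
with conditional probability at most $\delta_{l+1}$.

For small $\delta_1$ we have $\sum_{l\ge2}\delta_l\le\delta_1$, and $1/\delta_l$
grows as a tower of exponentials. Thus $\delta_l<2/M$ for some
$l=o(\log\log M)$, and $1-|u_k|<2/M$ forces $|u_k|=1$. Since $\delta_1$ is
arbitrary, $K_M/\log_2\log M\to1$ in probability.

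\paragraph{Exact sampling.}
Choose $u_*\in(0,1)$ with $\lambda(1-u_*^2)=\sqrt\lambda$. Then
$|F_0(u)|\le u_*/\sqrt\lambda$ for $|u|\le u_*$. By Hoeffding's inequality, the
chain starts outside $[-u_*,u_*]$, or leaves it in a given cycle, with
probability at most $2e^{-2cM}$ for some $c=c(\lambda)>0$. A union bound over
$e^{cM}$ cycles completes the proof. \qed

\end{document}
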